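# A Short Proof of the Feedback Hierarchy for Incremental Concept Learning

Claude

*Autonomous unpublished manuscript*

A *k-feedback* learner computes each conjecture from its previous conjecture, the current data item, and the answers to $k$ questions about which items have appeared before. Case, Jain, Lange, and Zeugmann showed that $k+1$ questions can achieve more than $k$. This holds even for classes of infinite languages, and even if the learner with $k$ questions may vacillate among finitely many grammars, each with finitely many errors. We give a short, self-contained proof of the full statement. Its main step chooses an input from which the fewest conjectures are reachable. The only outside result used is the recursion theorem.

## 1. INTRODUCTION

A learner in Gold's (1967) model may reread all its data before every conjecture. Feedback learning, introduced by Wiehagen (1976) and carried over to positive data by Lange and Zeugmann (1996), describes a learner for which this is too expensive. Old data can be reached only by asking whether particular items are among them.

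Case, Jain, Lange, and Zeugmann (1999, Theorems 3 and 4) proved that each additional question per step increases learning power. Later work studied feedback for memoryless learners (Carlucci *et al.*, 2006), query hierarchies for learners receiving counterexamples (Jain and Kinber, 2011), and whether separations persist for noncomputable learners (Case and Kötzing, 2013). The original proof is the only one we know of the full statement, with infinite languages, vacillation, and anomalies. It is a construction in stages. Each stage contains a loop that keeps track of required, forbidden, and postponed data under an invariant with seven clauses.

We keep three ideas from that proof:

- Data are grouped into blocks of $k+2$ items, so that $k+1$ questions detect the completion of a block.
- A language names its own grammar.
- An opposing learner is either driven through infinitely many conjectures or confined to finitely many.

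Two changes shorten the argument. First, the highest complete block itself names the grammar. The successful learner then merely maintains a maximum. Moreover, every finite sequence extends to a text for the class, so an opposing learner can never diverge. (Letting the largest marked item name a grammar is a standard device; see, e.g., the proof of Theorem 8 in Case *et al.*, 1999.)

Second, we analyze the queries outside the diagonal construction, where nothing has to be effective. The loop and its invariant then give way to the choice of a smallest set of reachable conjectures. This choice combines the locking sequence idea of Blum and Blum (1975) with the familiar passage to a terminal strongly connected component of a finite graph.

## 2. PRELIMINARIES

Let $\mathbb N=\{0,1,2,\dots\}$, and let $(W_e)_{e\in\mathbb N}$ be an acceptable numbering of the r.e. subsets of $\mathbb N$. We write $L=^*L'$ if $L$ and $L'$ have finite symmetric difference. Otherwise they are *infinitely different*.

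We use Kleene's recursion theorem (cf. Rogers, 1967) in the following form: *if $(V_e)_{e\in\mathbb N}$ is uniformly r.e., then $W_e=V_e$ for infinitely many $e$.* This follows from the version giving one fixed point. To get a fixed point greater than $n$, first replace each of $V_0,\dots,V_n$ by an r.e. set different from all of $W_0,\dots,W_n$.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers occurring in it; the symbol $\#$ is a pause. A *text* for $L$ is an infinite sequence with content $L$. Concatenation is written as juxtaposition. A *conjecture* is a number or the symbol "?". Numbers are interpreted in a *hypothesis space*, that is, a uniformly r.e. family $(h_j)_{j\in\mathbb N}$.

DEFINITION 1 (Case *et al.*, 1999). A *k-feedback learner* consists of a partial computable map $M$ and a computable map $Q$ that assigns $k$ numbers, the *queries*, to each conjecture $p$ and item $x$. Its conjecture $M_*(\sigma)$ on a nonempty finite sequence $\sigma$ is given by

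$$M_*(x)=M(x),\qquad M_*(\sigma x)=M(p,A,x),$$

where $p=M_*(\sigma)$, and $A\in\{0,1\}^k$ records which of the queries $Q(p,x)$ occur in $\sigma$.

DEFINITION 2 (cf. Case *et al.*, 1999). Suppose that $M_*$ is defined on every nonempty initial segment of every text for $L$.

(1) The learner *Ex-infers* $L$ if, on each such text, its conjectures converge to some $j$ with $h_j=L$.

(2) The learner *$Fex^*$-infers* $L$ if, on each such text, its conjectures eventually stay within a finite set of numbers $j$ with $h_j=^*L$.

A class belongs to $TxtFb^kEx$ (respectively, $TxtFb^kFex^*$) if, for some hypothesis space, a single $k$-feedback learner $Ex$-infers (respectively, $Fex^*$-infers) all its members.

## 3. RESULTS

The hierarchy reads as follows.

THEOREM 1 (Case *et al.*, 1999, Theorem 3). *$TxtFb^kEx\subsetneq TxtFb^{k+1}Ex$ for all $k\in\mathbb N$.*

A learner may ignore a query, and $Ex$-inference implies $Fex^*$-inference. It therefore suffices to prove the following stronger result.

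THEOREM 2 (Case *et al.*, 1999, Theorem 4). *For every $k\in\mathbb N$, there is a class of infinite languages in $TxtFb^{k+1}Ex\setminus TxtFb^kFex^*$.*

*Proof.* Cut $\mathbb N$ into consecutive intervals $B_0,B_1,\dots$ of $k+2$ numbers each, called *blocks*. The numbers in $B_i$ have *level* $i$. Put

$$\mathcal L=\{W_e\mid W_e\text{ is infinite and }B_e\text{ is the highest block contained in }W_e\}.$$

CLAIM 1. $\mathcal L\in TxtFb^{k+1}Ex$.

*Proof.* Use the hypothesis space $(W_j)_{j\in\mathbb N}$, and let the first conjecture be $0$. On receiving $x\in B_i$, query the other $k+1$ members of $B_i$. If all have appeared, replace the current conjecture $p$ by $\max\{p,i\}$. Otherwise, and on pauses, keep $p$. Once some block has appeared completely, the conjecture is the level of the highest block that has done so. On a text for a member of $\mathcal L$, this converges to a correct grammar. ∎

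Now suppose that a $k$-feedback learner $(M,Q)$ $Fex^*$-infers every member of $\mathcal L$ with respect to some $(h_j)_{j\in\mathbb N}$. From here on, sequences contain no pauses, and $\sigma$ denotes a nonempty finite sequence.

A sequence is *thin* if its content includes no whole block. It is *above* $\sigma$ if every level occurring in it exceeds every level occurring in $\sigma$. The empty sequence has both properties.

CLAIM 2. *For every $\sigma$, there are infinitely many pairwise infinitely different members of $\mathcal L$ that have a text $\sigma T$ with $T$ above $\sigma$.*

*Proof.* Let $b_i=\min B_i$ and

$$V_d=\operatorname{content}(\sigma)\cup B_d\cup\{b_d,b_{2d},b_{3d},\dots\}.$$

By the recursion theorem, $W_d=V_d$ for infinitely many $d$ exceeding all levels in $\sigma$. Each such $V_d$ belongs to $\mathcal L$ and has a text of the required form. If $0<d<d'$, then infinitely many multiples of $d$ are not multiples of $d'$, so $V_d\setminus V_{d'}$ is infinite. ∎

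In particular, $M_*(\sigma)$ is defined for every $\sigma$. Let

$$R(\sigma)=\{M_*(\sigma\tau)\mid \tau\text{ is finite, thin, and above }\sigma\}.$$

CLAIM 3. *$R(\sigma)$ is finite for some $\sigma$.*

*Proof.* Suppose not. Given $e$, let $\sigma_0$ list $B_e$. Given $\sigma_s$, search for a nonempty thin $\tau$ above $\sigma_s$ such that $M_*(\sigma_s\tau)$ is a number greater than $s$, and put $\sigma_{s+1}=\sigma_s\tau$. The search succeeds because $R(\sigma_s)$ is infinite.

The content $V_e$ of the resulting text is infinite and r.e. uniformly in $e$. Its only whole block is $B_e$, since the appended pieces are thin and each occupies new levels. Choose $e$ with $W_e=V_e$. Then we have a text for a member of $\mathcal L$ on which $M$ makes infinitely many different conjectures, a contradiction. ∎

Fix $\sigma$ for which $R=R(\sigma)$ has the least cardinality. By Claim 3, $R$ is finite. We have

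$$R(\sigma\gamma)=R\quad\text{for every finite thin }\gamma\text{ above }\sigma. \tag{$*$}$$

Indeed, if $\beta$ is thin and above $\sigma\gamma$, then $\gamma\beta$ is thin and above $\sigma$. Hence $R(\sigma\gamma)\subseteq R$, and minimality gives equality.

The next claim says that even whole blocks cannot move the learner out of $R$. It is the only place where the bound on queries is used.

CLAIM 4. *$M_*(\sigma\tau)\in R$ for every finite $\tau$ above $\sigma$, thin or not.*

*Proof.* We use induction on the length of $\tau$. The empty sequence is thin, so the claim holds for it. Let $\tau x$ be above $\sigma$, and suppose that $p=M_*(\sigma\tau)\in R$. We reproduce the learner's next step on a thin sequence.

Let $\alpha$ list those queries in $Q(p,x)$ that occur in $\tau$. There are at most $k$ of them. Choose a number $z$ whose level exceeds the levels of $x$ and of all queries in $Q(p,x)$. Then $\alpha z$ is above $\sigma$, and it is thin because it has at most $k+1$ items. By $(*)$, there is a thin $\beta$ above $\sigma\alpha z$ with

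$$M_*(\sigma\alpha z\beta)=p.$$

No query in $Q(p,x)$ occurs in $z\beta$. So, by the choice of $\alpha$, exactly the same queries occur in $\sigma\alpha z\beta$ as in $\sigma\tau$. On reading $x$ after either sequence, the learner has the same conjecture and receives the same answers. Therefore

$$M_*(\sigma\tau x)=M_*(\sigma\alpha z\beta x).$$

The sequence $\alpha z\beta x$ is above $\sigma$. It is also thin: below the level of $z$ it has only the at most $k+1$ items of $\alpha x$, on that level it has only $z$, and on higher levels it has only the thin sequence $\beta$. Thus the right-hand side belongs to $R$. ∎

Finally, apply Claim 2 to this $\sigma$. On each of the texts it provides, all conjectures from $\sigma$ onward lie in $R$, by Claim 4. Hence each of infinitely many pairwise infinitely different languages $L$ satisfies $L=^*h_j$ for some $j\in R$. No $j$ can serve two of these languages, and $R$ is finite. This contradiction shows that $\mathcal L\notin TxtFb^kFex^*$. Q.E.D.

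## 4. CONCLUSIONS

The hierarchy rests on one count: the current item and $k$ positive answers account for at most $k+1$ items, one fewer than a block. The minimal choice of $R$ ensures that the previous conjecture cannot supply the missing evidence, since that conjecture can be reached again on thin data.

Case *et al.* (1999) remark that their results remain valid when the queries are asked sequentially. The present proof gives this and somewhat more. No learner $Fex^*$-infers $\mathcal L$ even if it may ask any finite number of sequential queries per step, provided that at most $k$ of them are answered positively. To see this, read $Q(p,x)$ in Claim 4 as the finite set of queries actually asked when $x$ follows $\sigma\tau$. The sequence $\alpha$ still has at most $k$ items, a suitable $z$ still exists, and identical answers reproduce the same computation. The rest of the proof is unchanged.
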